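# A SHORT PROOF OF EXACT SIMULATION FOR KILLED DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the exact simulation theorem of Casella and Roberts (2008) for one-dimensional diffusions killed at one or two constant barriers. After reduction to unit diffusion coefficient, we assume that the drift $\alpha$ is continuously differentiable and that $\alpha^2+\alpha'$ is bounded above. Expanding one exponential shows that the diffusion is a mixture of piecewise Brownian bridges. Computing one derivative shows that the mixing law comes from an explicit Markov chain, so that rejection sampling of paths is unnecessary. When $\alpha^2+\alpha'$ is also bounded below, the output of the exact algorithm EA1 has this same law. A single reflection argument deals with the barriers.

*Keywords:* Monte Carlo; killed diffusion; exact algorithm; Brownian bridge

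2020 Mathematics Subject Classification: Primary 65C05; Secondary 60J60

## 1. Introduction

Let $X$ be the weakly unique, nonexplosive solution of

$$\mathrm dX_t=\mu(X_t)\,\mathrm dt+\sigma(X_t)\,\mathrm dW_t,\qquad X_0=x_0,\quad 0\le t\le T,$$

and let $\tau$ be its exit time from an open interval containing $x_0$. Barrier option prices and default probabilities have the form

$$\nu=\mathrm E[h(X_T)\mathbf 1_{\{\tau>T\}}],\tag{1}$$

where we take the integrand to be integrable. Euler approximations to $\nu$ are biased (Gobet (2000)). Casella and Roberts (2008), hereafter CR, showed that, under conditions (B0)–(B2) below, the integrand can be simulated exactly. Their result consists of a skeleton theorem (their Theorem 1) and its application to barriers (their Corollary 1 and Propositions 1 and 2). We prove all of this by a shorter route.

### 1.1. Background

CR take the skeleton theorem from Beskos *et al.* (2006a), which builds on Beskos and Roberts (2005). In that argument one introduces a Brownian measure with biased endpoint, whose existence CR secure by a separate lemma. The density of the diffusion relative to this measure is interpreted as a void probability of a planar Poisson process. One then performs rejection sampling on path space, revealing each proposal at finitely many times. For two barriers, CR transform the bridge into a Brownian motion between sloping lines, quote the formulae of Doob (1949) and Anderson (1960), and obtain monotone bounds by inclusion–exclusion.

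The most economical treatment of the skeleton known to us is that of Wang *et al.* (2020, Equation (14) and Proposition 3.1), extended by Pei *et al.* (2026). These authors write down the joint law of the path and the Poisson times and use it for Gibbs sampling. They retain the biased measure and the Poisson process, and independent exact draws still come from path rejection. Herrmann and Zucca (2020) and Blanchet *et al.* (2026) treat exit times and multivariate diffusions, respectively, also by rejection.

### 1.2. A shorter route

Our proof rests on three calculations.

- The exponential series turns the Girsanov formula into the required mixture of Brownian bridges, with an explicit density $f$ for the skeleton (Theorem 1(a)). No algorithm enters at this stage.
- The density $f$ is a product of transition densities with closed-form tails, so the skeleton can be generated forwards, one point at a time (Theorem 2).
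- A signed sum over reflected endpoints gives the crossing probability of a bridge, together with monotone bounds and their rate of convergence (Proposition 1).

The biased measure, the Poisson process, path rejection, the sloping lines and the lower bound on $\alpha^2+\alpha'$ all disappear from the proof of exact simulation. Since CR's Theorem 1 mentions EA1 by name, we also check that EA1 samples $f$ (Theorem 1(b)).

Several ingredients are not ours. The expansion is the Dyson series, and the formula for $f$ appears in essence in Beskos *et al.* (2006b) and Wang *et al.* (2020). The method of images is classical (Karatzas and Shreve (1991, Section 2.8)), and the alternating series test is from Devroye (1986). Our transition density is a Doob transform of the Brownian resolvent, and related kernels occur in Green's function Monte Carlo (Kalos *et al.* (1974)). What we believe to be new is that this kernel integrates in closed form for every drift in the class, and so can replace the rejection argument.

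Sections 2 and 3 contain the proof. Sections 4 and 5 give extensions and an example, and Section 6 concludes.

## 2. Theoretical framework

### 2.1. The model

Assume that $\sigma$ is positive and continuously differentiable, and let $\eta'=1/\sigma$. By Itô's formula, $Y=\eta(X)$ solves

$$\mathrm dY_t=\alpha(Y_t)\,\mathrm dt+\mathrm dW_t,\qquad Y_0=y_0,$$

with $\alpha=(\mu/\sigma-\sigma'/2)\circ\eta^{-1}$. From now on we work with $Y$. We write $H=(a,b)\ni y_0$ for the transformed interval, with at least one endpoint finite, and $h$ for the transformed payoff.

Let $\mathbb Q$ and $\mathbb W$ be the laws on $C=C([0,T],\mathbb R)$ of $Y$ and of Brownian motion started at $y_0$. Put $V=(\alpha^2+\alpha')/2$. The conditions of CR are as follows.

**(B0)** $\displaystyle \frac{\mathrm d\mathbb Q}{\mathrm d\mathbb W}(\omega)=\exp\Big(\int_0^T\alpha(\omega_t)\,\mathrm d\omega_t-\frac12\int_0^T\alpha^2(\omega_t)\,\mathrm dt\Big)$.

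**(B1)** $\alpha\in C^1(\mathbb R)$.

**(B2)** $V$ is bounded.

Except when discussing EA1, we need only the weaker condition

**(B2⁺)** $V$ is bounded above.

Fix a constant $\lambda\ge\sup V$ and an antiderivative $A$ of $\alpha$, and set $\gamma=\lambda-V\ge0$. As usual in exact simulation, we assume exact real arithmetic and the ability to evaluate $\alpha$, $\alpha'$ and $A$.

### 2.2. Preliminaries

Write $p_t(x,y)=(2\pi t)^{-1/2}\mathrm e^{-(y-x)^2/2t}$. Let $\tau_I$ be the exit time of a path from an interval $I$, and let $\mathbb W^{t,x,y}$ be the law of the Brownian bridge from $x$ to $y$ of duration $t$.

A *skeleton* is a list

$$S=\{(t_0,y_0),\dots,(t_m,y_m)\},\qquad 0=t_0<\dots<t_m=T,\quad m\ge1.$$

We denote by $\mathbb W^S$ the law of the path obtained by joining its points with independent Brownian bridges. Integration against $\mathrm dS$ means summation over $m$ and Lebesgue integration over $t_1,\dots,t_{m-1},y_1,\dots,y_m$. Define

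$$f(S)=\mathrm e^{A(y_m)-A(y_0)-\lambda T}\prod_{i=1}^{m}p_{t_i-t_{i-1}}(y_{i-1},y_i)\prod_{i=1}^{m-1}\gamma(y_i).\tag{2}$$

We recall EA1, which requires constants $\ell\le V\le\lambda$. Put $r=\lambda-\ell$. A proposal consists of:

1. an endpoint $y_m$ with density $c^{-1}\mathrm e^{A(y)}p_T(y_0,y)$, where $c$ is the normalising constant;
2. the times $t_1<\dots<t_{m-1}$ of a Poisson process of rate $r$ on $(0,T)$;
3. the values $y_i$ at these times of a Brownian bridge from $(0,y_0)$ to $(T,y_m)$.

It is accepted if $rU_i\ge V(y_i)-\ell$ for every $1\le i<m$, where the $U_i$ are independent uniform variables on $(0,1)$. EA1 returns the first accepted proposal.

### 2.3. The law of the skeleton

**Theorem 1.** *Assume (B0), (B1) and (B2⁺).*

(a) *The function $f$ is a probability density and, for every measurable $B\subset C$,*

$$\mathbb Q(B)=\int\mathbb W^S(B)f(S)\,\mathrm dS.\tag{3}$$

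(b) *If (B2) holds, then EA1 is well defined, terminates almost surely, and returns a skeleton with density $f$.*

*Proof.* (a) Itô's formula for $A(\omega_t)$ turns (B0) into

$$\frac{\mathrm d\mathbb Q}{\mathrm d\mathbb W}(\omega)=\mathrm e^{A(\omega_T)-A(y_0)-\lambda T}\exp\Big(\int_0^T\gamma(\omega_t)\,\mathrm dt\Big).$$

Expand the last factor:

$$\exp\Big(\int_0^T\gamma(\omega_t)\,\mathrm dt\Big)=\sum_{m\ge1}\ \int_{0<t_1<\dots<t_{m-1}<T}\ \prod_{i=1}^{m-1}\gamma(\omega_{t_i})\,\mathrm dt_1\cdots\mathrm dt_{m-1}.\tag{4}$$

All terms are nonnegative, so we may integrate over $B$ term by term. Under $\mathbb W$, the values at fixed times $t_1,\dots,t_m$ have density $\prod_i p_{t_i-t_{i-1}}(y_{i-1},y_i)$, and the conditional law of the path given these values is $\mathbb W^S$. This is (3). Taking $B=C$ gives $\int f\,\mathrm dS=1$.

(b) The part of $f$ with $m=1$ has mass $c\,\mathrm e^{-A(y_0)-\lambda T}$, so $c<\infty$. A proposal has density

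$$c^{-1}\mathrm e^{A(y_m)}\,\mathrm e^{-rT}r^{m-1}\prod_{i=1}^m p_{t_i-t_{i-1}}(y_{i-1},y_i)$$

and is accepted with probability $\prod_{i=1}^{m-1}(\gamma(y_i)/r)$. (If $r=0$, only $m=1$ occurs.) The product of these two expressions is $c^{-1}\mathrm e^{A(y_0)+\ell T}f(S)$, a positive constant multiple of $f$. ∎

Together, (a) and (b) give Theorem 1 of CR. Inserting a factor $m-1$ in (4) multiplies its left-hand side by $\int_0^T\gamma(\omega_t)\,\mathrm dt$. Hence, under (B2), the mean number of interior points is

$$\mathrm E[m-1]=\mathrm E\int_0^T\gamma(Y_t)\,\mathrm dt\le(\lambda-\ell)T.\tag{5}$$

### 2.4. Sampling the skeleton without rejection

In this subsection choose $k>k_0\ge0$ with $\alpha^2+\alpha'\le k_0^2$, and take $\lambda=k^2/2$. Define

$$\kappa_x(y)=\frac{\gamma(y)}{k}\,\mathrm e^{A(y)-A(x)-k|y-x|},\qquad g_d(t)=\frac{k}{\sqrt{2\pi t}}\,\mathrm e^{-(kt-d)^2/2t}\quad(t,d>0).$$

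The function $g_d$ is the density of the reciprocal of an inverse Gaussian variable with mean $k/d$ and shape parameter $k^2$. It can be sampled from one normal and one uniform variable (Michael *et al.* (1976)).

**Lemma 1.** *Under (B1) and (B2⁺), we have $|\alpha|\le k_0$, and $\kappa_x$ is a probability density with tails*

$$\begin{aligned}\int_z^\infty\kappa_x(y)\,\mathrm dy&=\frac{k+\alpha(z)}{2k}\,\mathrm e^{A(z)-A(x)-k(z-x)},&&z\ge x,\\ \int_{-\infty}^z\kappa_x(y)\,\mathrm dy&=\frac{k-\alpha(z)}{2k}\,\mathrm e^{A(z)-A(x)-k(x-z)},&&z\le x.\end{aligned}\tag{6}$$

*Proof.* The bound is the usual Riccati comparison. Suppose that $\alpha(z_0)=-\beta<-k_0$. Since $\alpha'<0$ wherever $\alpha=-\beta$, we have $\alpha\le-\beta$ on $[z_0,\infty)$. There $(1/\alpha)'\ge1-k_0^2/\beta^2>0$, which is impossible for a negative function on this half-line. So $\alpha\ge-k_0$, and the same argument for $-\alpha(-z)$ gives $\alpha\le k_0$.

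The right-hand sides of (6) therefore vanish at $+\infty$ and $-\infty$, respectively. Because $2\gamma=k^2-\alpha^2-\alpha'$, their derivatives are $-\kappa_x(z)$ and $\kappa_x(z)$. At $z=x$ they sum to 1. ∎

**Algorithm 1.** (Forward simulation of the skeleton.)

1. Set $i=0$.
2. Draw $z$ from $\kappa_{y_i}$ by inverting (6), and then draw $t$ from $g_{|z-y_i|}$.
3. If $t_i+t<T$, set $(t_{i+1},y_{i+1})=(t_i+t,z)$, increase $i$ by 1, and return to 2.
4. Otherwise set $m=i+1$ and $t_m=T$. Draw $y_m$ as the value at time $T-t_i$ of the bridge $\mathbb W^{t,y_i,z}$, and output $S$.

**Theorem 2.** *Under (B0), (B1) and (B2⁺), Algorithm 1 terminates almost surely and returns a skeleton with density $f$.*

*Proof.* From position $x$, step 2 draws $(t,z)$ with probability density

$$K_x(t,z)=\kappa_x(z)\,g_{|z-x|}(t)=\mathrm e^{A(z)-A(x)-\lambda t}\,p_t(x,z)\,\gamma(z).\tag{7}$$

If the remaining time is $s$, the density of stopping at this step with final value $y$ is

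$$\int_s^\infty\!\!\int_{\mathbb R}K_x(t,z)\,\frac{p_s(x,y)\,p_{t-s}(y,z)}{p_t(x,z)}\,\mathrm dz\,\mathrm dt=\mathrm e^{A(y)-A(x)-\lambda s}p_s(x,y).\tag{8}$$

Indeed, the integrand equals the right-hand side multiplied by $K_y(t-s,z)$, which integrates to 1. The product of $m-1$ factors (7) and one factor (8) telescopes to (2). As $f$ has mass 1, the algorithm terminates almost surely. ∎

Under (B2), the inversion in step 2 can be avoided if desired. Lemma 1 gives $\kappa_x(y)\le k^{-1}(\lambda-\ell)\mathrm e^{-(k-k_0)|y-x|}$, so scalar rejection from a Laplace density samples $\kappa_x$ with a mean number of trials independent of $x$ and $T$.

### 2.5. Crossing probability of the Brownian bridge

For $x,y\in H$ and $t>0$, let $q=q_H(t,x,y)=\mathbb W^{t,x,y}(\tau_H\le t)$. When both barriers are finite, put $L=b-a$ and define the images of $y$ by

$$z_n=\begin{cases}y+nL,&n\text{ even},\\ a+b-y+nL,&n\text{ odd},\end{cases}\qquad n\in\mathbb Z.$$

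For $n\ge1$ set

$$u_n=\frac{p_t(x,z_n)+p_t(x,z_{-n})}{p_t(x,y)},\qquad R_n=\sum_{j=1}^n(-1)^{j-1}u_j,\qquad R_0=0.$$

**Proposition 1.** *If there is a single finite barrier $w$, then $q=\exp(-2(w-x)(w-y)/t)$. If both barriers are finite, then*

$$R_{2j}\uparrow q,\qquad R_{2j-1}\downarrow q,\qquad u_n\le2\,\mathrm e^{-n(n-2)L^2/2t}.\tag{9}$$

*Proof.* Write $\tau=\tau_H$, and let $\mathrm E_x$ refer to Brownian motion started at $x$. Up to time $s<t$, the bridge $\mathbb W^{t,x,z}$ has the martingale density $p_{t-s}(\omega_s,z)/p_t(x,z)$ relative to this Brownian motion. Optional stopping on $\{\tau\le s\}$, followed by $s\uparrow t$, gives

$$p_t(x,z)\,\mathbb W^{t,x,z}(\tau<t)=\mathrm E_x[p_{t-\tau}(\omega_\tau,z);\,\tau<t].\tag{10}$$

The bridge probability here is $q$ if $z=y$, and 1 if $z\notin\overline H$.

With one barrier, the right-hand side of (10) is the same for $z=y$ and $z=2w-y$. Thus $q=p_t(x,2w-y)/p_t(x,y)$, as claimed.

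With two barriers, take $z=z_n$ in (10), multiply by $(-1)^n$, and sum over $n\in\mathbb Z$. The sum converges absolutely, since $\sum_np_t(x,z_n)<\infty$. Reflection in $b$ exchanges $z_n$ and $z_{1-n}$, and reflection in $a$ exchanges $z_n$ and $z_{-1-n}$. Both reverse parity, so the right-hand sides cancel, whichever barrier $\omega_\tau$ is. What remains is

$$q=u_1-u_2+u_3-\cdots.$$

Since $z_n\in(a+nL,b+nL)$, the distances $|z_{\pm n}-x|$ increase with $n\ge1$ and are at least $(n-1)L$, while $|y-x|\le L$. Hence $u_n$ decreases and satisfies the stated bound, and (9) follows. ∎

This is Proposition 1 of CR, with $u_{2j-1}$ and $u_{2j}$ in the roles of their $P_j$ and $Q_j$, whose printed expressions contain misprints.

## 3. The exact Monte Carlo algorithm

### 3.1. Simulating a crossing

Let $U$ be uniform on $(0,1)$. We declare that a bridge crosses if $U<q$. With one barrier this is a direct comparison. With two barriers, let $N$ be the first $n\ge1$ for which $U$ lies outside the closed interval with endpoints $R_{n-1}$ and $R_n$, and declare a crossing if $U<R_N$.

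**Proposition 2.** *The two-barrier test declares a crossing with probability $q$. For every real $\theta$, the moment $\mathrm E[\mathrm e^{\theta N}]$ is bounded uniformly in $x,y\in H$ and $0<t\le T$.*

*Proof.* By (9), the $n$th interval contains $q$ and has length $u_n$. Hence $\mathrm P(N>n)\le u_n\le2\mathrm e^{-n(n-2)L^2/2T}$ for $n\ge2$, and $U<R_N$ if and only if $U<q$. ∎

This contains Proposition 2 of CR, which asserts finiteness for $\theta$ near 0.

### 3.2. The estimators

Put $\rho_H(S)=0$ if some $y_i\notin H$, and otherwise put

$$\rho_H(S)=\prod_{i=1}^m\big(1-q_H(t_i-t_{i-1},y_{i-1},y_i)\big).$$

**Algorithm 2.** (Exact simulation of the killed diffusion.)

1. Generate $S$ by Algorithm 1 or, under (B2), by EA1.
2. If some $y_i\notin H$, set $\xi=0$. Otherwise test the $m$ bridges independently as in Subsection 3.1. Set $\xi=1$ if none crosses, and $\xi=0$ if any does.
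3. Output $(y_m,\xi)$.

**Theorem 3.** *Under (B0), (B1) and (B2⁺), Algorithm 2 terminates almost surely, and $(y_m,\xi)$ has the law of $(Y_T,\mathbf 1_{\{\tau_H>T\}})$. Consequently,*

$$\phi=h(y_m)\,\xi\qquad\text{and}\qquad\psi=h(y_m)\,\rho_H(S)$$

*are unbiased estimators of $\nu$, and $\operatorname{var}\psi\le\operatorname{var}\phi$.*

*Proof.* The skeleton has density $f$ by Theorem 2 or Theorem 1(b). By Subsection 3.1 and the independence of the bridges,

$$\mathrm P(\xi=1\mid S)=\rho_H(S)=\mathbb W^S(\tau_H>T).$$

Also $\omega_T=y_m$ under $\mathbb W^S$. Thus $(y_m,\xi)$ has, given $S$, the law of $(\omega_T,\mathbf 1_{\{\tau_H>T\}})$ under $\mathbb W^S$, and (3) gives the first assertion. The second follows because $\psi=\mathrm E[\phi\mid S]$. ∎

Taking $h=1$ gives Corollary 1 of CR. The estimators $\phi$ and $\psi$ are their plain vanilla and Rao–Blackwellised estimators; as in their paper, $\psi$ is in closed form when there is a single barrier. This completes the proof of their main result.

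## 4. More general constructions

Nothing in this section is needed above. We use two observations. First, a drift satisfying (B1) and (B2⁺) is bounded, by Lemma 1, and so satisfies (B0) by Novikov's criterion. Second, if two drifts satisfy (B0) and agree on an interval $I$, then their Girsanov densities agree on $\{\tau_I>T\}$. Their laws therefore agree on subsets of that event.

### 4.1. Conditions imposed only between the barriers

Suppose that (B0) holds, that $\alpha$ is continuously differentiable on $\overline H$, and that $V$ is bounded above on $\overline H$. Replace $\alpha$ by a $C^1$ function that agrees with it on $\overline H$ and vanishes at distance greater than 1 from $H$. A cubic taper beyond each finite barrier will do. The new drift satisfies the hypotheses of Theorem 3, and $\nu$ is unchanged. This recovers the truncation method of CR (Subsection 4.1).

### 4.2. Unbounded $V$

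CR use the algorithm EA2 and Bessel bridges to allow $V$ to be unbounded above on one side. We do not rederive their description of the EA2 skeleton. However, exact simulation for that class, and a larger one, follows from Section 2 by localisation, in the spirit of Beskos *et al.* (2008) and Chen and Huang (2013).

**Proposition 3.** *Assume (B0) and (B1), and suppose that bounds for $\alpha$ and $\alpha'$ on compact intervals are available. Then $(Y_T,\mathbf 1_{\{\tau_H>T\}})$ can be simulated exactly in an almost surely finite number of steps.*

*Proof.* For $j\ge1$, let $I_j=(y_0-j,y_0+j)$ and $E_j=\{\tau_{I_j}>T\}$, and put $I_0=\varnothing$ and $E_0=\varnothing$. Let $\mathbb Q_j$ be the law for a compactly supported $C^1$ drift equal to $\alpha$ on $I_j$. Then $\mathbb Q_j=\mathbb Q$ on subsets of $E_j$.

A trial at level $j$ draws a skeleton $S$ for $\mathbb Q_j$ and selects one of the four events

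$$E_{j-1},\qquad(E_j\setminus E_{j-1})\cap\{\tau_H>T\},\qquad(E_j\setminus E_{j-1})\cap\{\tau_H\le T\},\qquad E_j^{\mathrm c}$$

according to their $\mathbb W^S$-probabilities. These probabilities are sums and differences of 1 and the numbers $\rho_I(S)$ for $I=I_{j-1},\,I_j,\,I_{j-1}\cap H,\,I_j\cap H$, where $\rho_\varnothing=0$. Proposition 1 gives convergent bounds for them, so one uniform variable makes the selection in finite time almost surely.

Start at level 1. After the first event, repeat the trial at the same level. After the second or third, output $(y_m,1)$ or $(y_m,0)$, respectively. After the fourth, move to level $j+1$.

The last trial at level $j$ is distributed according to $\mathbb Q_j(\,\cdot\mid E_{j-1}^{\mathrm c})$. Since $\mathbb Q_j(E_{j-1}^{\mathrm c})=\mathbb Q(E_{j-1}^{\mathrm c})>0$ and $\mathbb Q_j(E_j^{\mathrm c})=\mathbb Q(E_j^{\mathrm c})$, induction shows that level $j$ is reached with probability $\mathbb Q(E_{j-1}^{\mathrm c})$. Hence the probability of stopping at level $j$ with output in a Borel set $D$ is

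$$\mathbb Q\big(\{(\omega_T,\mathbf 1_{\{\tau_H>T\}})\in D\}\cap(E_j\setminus E_{j-1})\big).$$

Summing over $j$ finishes the proof, because $E_j\uparrow C$. ∎

Each level contributes one trial on average, so this procedure has infinite expected cost. It establishes exactness but is not a practical substitute for EA2.

## 5. Example

CR test their method on $\mathrm dY_t=\sin(Y_t)\,\mathrm dt+\mathrm dW_t$. Here $A=-\cos$ and $-1/2\le V\le5/8$, so we may take $k=3/2$. The upper tail in (6) becomes

$$\frac{3+2\sin z}{6}\,\exp\Big(\cos x-\cos z-\frac32(z-x)\Big),\qquad z\ge x.$$

By (5), Algorithm 1 takes at most $1+13T/8$ steps on average. By the proof of Theorem 1(b), EA1 applied to the whole of $[0,T]$ accepts a proposal with probability at most $\mathrm e^{2-T/2}$. EA1 attains cost linear in $T$ if the interval is cut into short pieces, whereas Algorithm 1 needs no subdivision.

## 6. Conclusions

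For a $C^1$ drift with $\alpha^2+\alpha'$ bounded above, exact simulation of the killed diffusion follows from the expansion (4), the antiderivative (6) and the reflection identity (10). Under the two-sided bound assumed by CR, the resulting skeleton has the same law as that of EA1 run with the same $\lambda$. Rejection is thus only one way of sampling the density (2), and the proof does not depend on it. The closed form (6) is specific to one dimension, and we have not compared running times numerically.
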